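\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\pp}{{\boldsymbol p}}
\newcommand{\qq}{{\boldsymbol q}}
\newcommand{\ww}{{\boldsymbol w}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\iu}{{\rm i}}
\newcommand{\eu}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glt}{\sim_{\rm GLT}}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
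\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{Rectangular GLT sequences without the full rank hypothesis:\\
the case of smooth and analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the symbol of a generalized locally Toeplitz (GLT) sequence is
rank-deficient, a fixed proportion of the singular values tends to zero, and
GLT theory describes neither these singular values nor the Moore--Penrose
pseudoinverse. We develop the missing theory on grids of $n^d$ points. Consider
matrices built from Toeplitz and diagonal sampling matrices, with data that are
$C^\infty$ outside a closed null set, by algebraic operations, integer powers of
$n$, and polynomially bounded pseudoinverses. We prove that, for every integer
$k$, the part of the singular value decomposition of order $n^{-k}$ is $n^{-k}$
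times a GLT sequence, and that no positive proportion of the singular values
lies at an intermediate scale. For banded matrices with coefficients that are
analytic outside a closed null set, pseudoinversion needs no hypothesis at all.
If the coefficients are analytic on the whole cube, the resulting scalar
sequences form a skew field modulo rank $O(n^{d-1})$, and every rank is an
integer multiple of $n^d$ up to $O(n^{d-1})$. In this last setting, the
pseudoinverse of a banded GLT sequence is a GLT sequence exactly when the kernel
of the symbol comes from a banded discrete potential. As an application, we
compute the distribution of the spurious eigenvalues of a discrete curl in
curvilinear coordinates.
\end{abstract}

\noindent\textbf{Key words.} generalized locally Toeplitz sequences,
rank-deficient symbols, small singular values, Moore--Penrose pseudoinverse,
skew fields, spurious modes

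\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15B05, 15A09, 47B06,
16K40, 65N06, 65N30

\tableofcontents

\section{Introduction}

Take a linear differential problem and a structured mesh with $n$ subdivisions
in each of $d$ directions. The discretization matrices $A_n$ have size
proportional to $N=n^d$, and after normalization they typically form a
generalized locally Toeplitz (GLT) sequence with a matrix-valued symbol $\kappa$
\cite{bgd,books}. Barbarino, Garoni, Mazza, and Serra-Capizzano \cite{rect}
extended the theory to rectangular symbols in order to treat saddle point
systems and their Schur complements. Its usefulness rests on two facts.
\begin{itemize}[leftmargin=*]
\item The singular values of $A_n$ are distributed as those of $\kappa$.
\item The symbol respects sums, products, and adjoints. It also respects
pseudoinversion, \emph{provided that $\kappa$ has full rank almost everywhere}.
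\end{itemize}
When $\kappa$ does not have full rank, the first fact only says that many
singular values tend to zero, and the second says nothing about $A_n^\dag$. This
case is common. It includes discrete curl and grad--div operators, coupling
blocks of mixed methods with redundant constraints, and the difference between a
matrix and any preconditioner with the same symbol. In these problems one needs
to know whether the small singular values are zero and, if not, how large they
are. An exact kernel is usually harmless, whereas a slightly lifted kernel
causes spurious eigenvalues or locking \cite{AFW,Boffi}.

For arbitrary GLT sequences there can be no answer, because any zero-distributed
sequence may be added to $\{A_n\}_n$. We show that there is a rigid answer when
the data are regular. Split the singular value decomposition (SVD) as
\[ A_n=\sum_{k\in\mathbb Z}n^{-k}A_n^{[k]}, \]
where $n^{-k}A_n^{[k]}$ collects the singular values in
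$(n^{-k-1/2},n^{-k+1/2}]$. We call $A_n^{[k]}$ the $k$th \emph{layer} of $A_n$.
Our main results are the following.
\begin{itemize}[leftmargin=*]
\item \emph{Smooth data} (Theorem~\ref{layers}). Let $A_n$ be built from
Toeplitz and diagonal sampling matrices, with data that are $C^\infty$ on an
open set of full measure, by algebraic operations, integer powers of $n$, and
pseudoinverses of polynomially bounded norm. Then \emph{every layer is a GLT
sequence}, with a symbol $\kappa_k$, and its pseudoinverse has symbol
$\kappa_k^\dag$. No positive proportion of the singular values has an
intermediate size such as $n^{-1/2}$ or $1/(n\log n)$.
\item \emph{Banded analytic data} (Theorem~\ref{rational}). Let $A_n$ be built
from banded matrices, with coefficients that are analytic on an open set of full
measure, by algebraic operations and \emph{arbitrary} pseudoinversions. Then the
symbols $\kappa_k$ account for all but $o(N)$ of the nonzero singular values. If
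the coefficients are analytic on the closed cube, then each $\kappa_k$ has
constant rank $\rho_k$ a.e., and
\[ \rank A_n=\Bigl(\sum_k\rho_k\Bigr)n^d+O(n^{d-1}). \]
Moreover, $A_n^\dag$ is then a power of $n$ times a GLT sequence.
\item \emph{A dichotomy} (Theorem~\ref{dichotomy}). Let $A_n$ be banded, with
coefficients analytic on the closed cube and with symbol $\kappa$. Then
$A_n^\dag$ has symbol $\kappa^\dag$ if and only if the kernel of $\kappa$ comes
from a banded discrete potential. Otherwise at least about $N$ singular values
are nonzero and of order $1/n$ or smaller.
\end{itemize}
No finite degree of smoothness suffices for the first result, and the second
fails for $C^\infty$ coefficients and for non-banded matrices
(Remarks~\ref{sharp1} and~\ref{sharp2}). As usual in GLT theory, $o(N)$ singular
values remain undescribed, so we make no claim about the smallest one.

The higher symbols contain information that no sampling of $\kappa$ can reveal.
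For instance, discretize the curl by centered differences in the coordinates
$(x_1,x_2,x_3+\varphi(x_1,x_2))$, with $\varphi$ analytic. The symbol is
$-\iu$ times the cross product with a vector $v(\xx,\bt)$. It has rank two,
which suggests a kernel of dimension $n^3$. We prove that, unless
$\partial_1\partial_2\varphi\equiv0$, the kernel has dimension only $O(n^2)$,
and about $n^3$ spurious eigenvalues are distributed as
\[ \partial_1\partial_2\varphi\,
\frac{(\cos\theta_2-\cos\theta_1)\sin^2\theta_3}{|v(\xx,\bt)|^2}. \]

To the best of our knowledge, the full rank hypothesis of \cite{rect} had not
been removed; an invertibility hypothesis is still present in recent accounts
such as \cite{GRS}. Symbols of curl--div matrices were computed in \cite{MMRSS}.
The closest work within GLT theory is that of Bolten, Ekstr\"om, Furci, and
Serra-Capizzano on momentary symbols \cite{mom1,mom2}, which retain explicit
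small-norm terms in order to improve accuracy. The curl above has no such term:
its new layer comes from the fact that Toeplitz and diagonal matrices do not
commute. For an analytic family of matrices of \emph{fixed} size, the splitting
into integer orders is classical perturbation theory. In that setting Usevich
and Barthelm\'e \cite{UB} study the analog of $(\kappa_k)_k$ and detect it by
regularized inverses, a device that we also use. Matrices of pseudodifferential
operators with degenerate principal symbol were studied algebraically by Sato
and Kashiwara \cite{SK}. Our composition formula and the recursion in
Lemma~\ref{param} are standard semiclassical calculus \cite{Zworski}. In
Section~\ref{sec:rational} we use Tamari's counting argument for the Ore
condition \cite{Tamari}, and the idea that integrality of ranks comes from a
skew field, as in Linnell's work on the Atiyah conjecture \cite{Linnell}. Rings
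of matrix-sequences modulo low rank were used for amenable group algebras by
Elek \cite{Elek}; this includes banded matrices with constant coefficients.

Section~\ref{sec:prel} fixes the notation and recalls the GLT facts that we use.
Section~\ref{sec:op} studies our main tool, a quantization operator.
Sections~\ref{sec:smooth} and~\ref{sec:rational} treat smooth data and banded
analytic data, respectively. Section~\ref{sec:summary} lists the resulting
rules, and Section~\ref{sec:appl} applies them.

\section{Preliminaries}\label{sec:prel}

\subsection{General notation and terminology}
\begin{itemize}[leftmargin=*]
\item The dimension $d$ is fixed, $n\ge2$, and $N=n^d$. A \emph{scalar sequence}
is a sequence $X=\{X_n\}_n$ of $N\times N$ matrices indexed by
$\{1,\ldots,n\}^d$. An \emph{$(r,s)$-block sequence} is an $r\times s$ array of
scalar sequences, its \emph{components}. Up to a permutation of rows and
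columns, this is the convention of \cite{rect}. Operations are termwise, and
$n^kX$ means $\{n^kX_n\}_n$.
\item $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and
$X^\dag$ the Moore--Penrose pseudoinverse. Singular values and eigenvalues are
denoted by $\sigma_i$ and $\lambda_i$. For matrices, $O(\cdot)$ and $o(\cdot)$
refer to $\|\cdot\|$, and $O(n^{-\infty})$ means $O(n^{-M})$ for all $M$.
\item $T_n(f)=[f_{\ii-\jj}]_{\ii,\jj}$, where the $f_\jj$ are the Fourier
coefficients of $f\in L^1([-\pi,\pi]^d)$, and
$D_n(a)=\operatorname{diag}_\ii a(\ii/n)$.
\item $\Omega=[0,1]^d\times[-\pi,\pi]^d$ has variables $(\xx,\bt)$, and $\mu$ is
Lebesgue measure normalized by $\mu(\Omega)=1$. We write $C^\infty(\Omega)$ for
the smooth functions on $\Omega$ regarded as a torus.
\item A \emph{box} is a product of $d$ compact intervals of positive length.
\item Let $U\subseteq[0,1]^d$ be relatively open and of full measure. A function
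$a(\xx,h)$ on $[0,1]^d\times[0,1]$ is a \emph{smooth} (resp., \emph{analytic})
\emph{coefficient on $U$} if, near $U\times\{0\}$, it agrees with a function
that is $C^\infty$ (resp., real-analytic) on an open subset of
$\mathbb R^{d+1}$ containing $U\times\{0\}$. We write $D_n(a)$ for
$D_n(a(\cdot,1/n))$. Jumps and singularities outside $U$ are allowed.
\end{itemize}
If $g$ is real and smooth, then $\{g=0,\ \nabla g\ne0\}$ is a hypersurface and
hence a null set. Applying this to all derivatives gives
\begin{equation}\label{flat}
\text{a smooth function vanishes to infinite order at almost all of its zeros.}
\end{equation}
We also recall that a nonzero analytic function on a connected open set is
nonzero a.e.

\subsection{GLT sequences}
We write $A\glt\kappa$ if the $(r,s)$-block sequence $A$ is a GLT sequence with
measurable symbol $\kappa:\Omega\to\mathbb C^{r\times s}$. A sequence is
\emph{zero-distributed} if, for every $\delta>0$, only $o(N)$ of its singular
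values exceed $\delta$. We need the following properties, numbered as in
\cite[Sections~2 and~5]{rect}.
\begin{enumerate}[leftmargin=48pt]
\item[\textbf{GLT\,0.}] The symbol is unique a.e.
\item[\textbf{GLT\,1.}] If $A\glt\kappa$, then
$N^{-1}\sum_iF(\sigma_i(A_n))\to\int\sum_jF(\sigma_j(\kappa))\dd\mu$ for all
$F\in C_c(\mathbb R)$. If $A$ is Hermitian, then so is $\kappa$ a.e., and the
same holds for the eigenvalues.
\item[\textbf{GLT\,3.}] $\{T_n(f)\}_n\glt f(\bt)$ for $f\in L^1$, and
$\{D_n(a)\}_n\glt a(\xx)$ for $a(\xx)$ continuous a.e. Moreover, $Z\glt0$ if and
only if $Z$ is zero-distributed.
\item[\textbf{GLT\,4.}] Adjoints, linear combinations, and products of GLT
sequences of compatible sizes are GLT sequences with the corresponding symbols.
If $A\glt\kappa$ and $\kappa$ has full rank a.e., then $A^\dag\glt\kappa^\dag$.
\item[\textbf{GLT\,6.}] The relation $A\glt\kappa$ holds if and only if it holds
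for every component.
\item[\textbf{GLT\,7.}] Let $B^{(m)}\glt\xi_m$ with $\xi_m\to\kappa$ in measure.
Suppose that $\eps_m\to0$ and that, for each $m$ and all large $n$, the matrix
$A_n-B_n^{(m)}$ is the sum of a matrix of rank at most $\eps_mN$ and a matrix of
norm at most $\eps_m$. Then $A\glt\kappa$.
\end{enumerate}

\subsection{Low-rank plus small-norm classes}
\begin{definition}[tempered sequence]
For $\eps\ge0$ and $M\in\mathbb Z$, we write $Z\in\NN(\eps,M)$ if
\[ Z_n=R_n+E_n,\qquad\limsup_{n\to\infty}\frac{\rank R_n}N\le\eps,\qquad
E_n=O(n^{-M}). \]
We call $Z$ \emph{tempered} if for every $\eps>0$ there is $L$ with
$Z\in\NN(\eps,-L)$, and \emph{sparsely unbounded} if $L=0$ works for every
$\eps>0$.
\end{definition}
Sequences of polynomially bounded norm are tempered, and GLT sequences are
sparsely unbounded by \textbf{GLT\,1}. We use without mention the inclusions
\[ \NN(\eps,M)+\NN(\eps',M)\subseteq\NN(\eps+\eps',M),\qquad
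\NN(\eps,M)\,\NN(\eps',M')\subseteq\NN(\eps+\eps',M+M'). \]
For a scalar sequence $Z$, \textbf{GLT\,1} also gives
\begin{equation}\label{supp}
Z\glt\xi\ \text{ and }\ Z\in\NN(\eps,1)+o(1)\quad\Longrightarrow\quad
\mu\{\xi\ne0\}\le\eps.
\end{equation}

\subsection{Layers of a sequence}
\begin{definition}[layer]
Let $A_n=\sum_i\sigma_iu_iv_i^*$ be an SVD. For $k\in\mathbb Z$, the $k$th layer
of $A$ is the sequence $A^{[k]}$ given by
\[ A_n^{[k]}=\sum_{i:\ n^{-1/2}<n^k\sigma_i\le n^{1/2}}n^k\sigma_i\,u_iv_i^*. \]
\end{definition}
The layers do not depend on the choice of the SVD, and they are Hermitian if $A$
is.

\section{Quantization operator}\label{sec:op}
This section provides model sequences that can be multiplied with arbitrarily
high polynomial accuracy. The essential point is that we can also handle their
degeneracy on arbitrary sets of positive measure.

\subsection{Definition of the quantization operator}
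For $\pp,\jj\in\mathbb Z^d$, let $W^\pp=D_n(\eu^{2\pi\iu\pp\cdot\xx})$, and let
$J^\jj$ be the cyclic shift $(J^\jj u)_\ii=u_{\ii-\jj}$, with indices modulo
$n$. These matrices are unitary, and
\begin{equation}\label{weyl}
J^\jj W^\qq=\eu^{-2\pi\iu\,\jj\cdot\qq/n}\,W^\qq J^\jj.
\end{equation}

\begin{definition}[quantization operator]
For
$b=\sum_{\pp,\jj}\hat b(\pp,\jj)\eu^{2\pi\iu\pp\cdot\xx}\eu^{\iu\jj\cdot\bt}$
in $C^\infty(\Omega)$, we set
\[ \Op_n(b)=\sum_{\pp,\jj}\hat b(\pp,\jj)W^\pp J^\jj,\qquad
\Op(b)=\{\Op_n(b)\}_n. \]
An \emph{amplitude} is a Laurent polynomial $b=\sum_{k=k_0}^{k_1}h^kb_k$ with
$b_k\in C^\infty(\Omega)$. For an amplitude we set
$\Op(b)=\sum_kn^{-k}\Op(b_k)$, and we define the function
$\ord b=\min\{k:b_k\ne0\}$ pointwise on $\Omega$, with $\min\emptyset=\infty$.
Matrix-valued functions are quantized componentwise.
\end{definition}

\subsection{Algebraic properties}
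Put
$a\star_mb=\sum_{|\alpha|=m}\frac1{\alpha!}\,(\iu\partial_\bt)^\alpha a\;
\partial_\xx^\alpha b$, so that $a\star_0b=ab$.

\begin{lemma}\label{calculus}
Let $a,b\in C^\infty(\Omega)$ and $L\ge1$. With constants depending only on $d$
and $L$:
\begin{enumerate}[leftmargin=*]
\item $\|\Op_n(b)\|\le C\|b\|_{C^{2d+1}}$ and $\Op(b)\glt b$.
\item $\bigl\|\Op_n(a)\Op_n(b)-\sum_{m<L}n^{-m}\Op_n(a\star_mb)\bigr\|
\le Cn^{-L}\|a\|_{C^{L+2d+1}}\|b\|_{C^{L+2d+1}}$.
\item $\Op(b)^*=\Op(c)+O(n^{-L})$ for an amplitude of the form
$c=\bar b+hc_1+\cdots$.
\item $\bigl|N^{-1}\|\Op_n(b)\|_F^2-\int|b|^2\dd\mu\bigr|
\le Cn^{-1}\|b\|_{C^0}\|b\|_{C^1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $l\ge0$ we have
$\sum(1+|\pp|+|\jj|)^l|\hat b(\pp,\jj)|\le C_l\|b\|_{C^{l+2d+1}}$, which gives
the norm bound. Since $J^\jj-T_n(\eu^{\iu\jj\cdot\bt})$ has rank $O(n^{d-1})$,
we have $\Op(b)\glt b$ for trigonometric polynomials, and then for all $b$ by
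\textbf{GLT\,7}. By \eqref{weyl},
\[ W^\pp J^\jj W^\qq J^\bl=\eu^{-2\pi\iu\,\jj\cdot\qq/n}W^{\pp+\qq}J^{\jj+\bl},
\qquad(W^\pp J^\jj)^*=\eu^{-2\pi\iu\,\jj\cdot\pp/n}W^{-\pp}J^{-\jj}. \]
Items 2 and 3 follow by expanding the exponentials and using
$|\eu^{\iu t}-\sum_{m<L}(\iu t)^m/m!|\le|t|^L$. Finally, the vectors
$u_\bt=(N^{-1/2}\eu^{-\iu\,\ii\cdot\bt})_\ii$, with
$\bt\in(2\pi/n)\mathbb Z^d$ modulo $2\pi$, form an orthonormal basis, and
$(\Op_n(b)u_\bt)_\ii=b(\ii/n,\bt)(u_\bt)_\ii$. Thus $N^{-1}\|\Op_n(b)\|_F^2$ is
a Riemann sum for $\int|b|^2\dd\mu$ with mesh size $O(1/n)$.
\end{proof}

\subsection{Amplitudes that vanish on a set of positive measure}
The next lemma says that the zero set of an amplitude produces singular values
smaller than every power of $n$. The zero set may be nowhere dense.

\begin{lemma}\label{vanish}
For every amplitude $b$ and every $M$, we have
$\Op(b)\in\NN(\mu\{\ord b<\infty\},M)$.
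\end{lemma}
\begin{proof}
Let $K$ be the closed set on which all the $b_k$ vanish to infinite order. By
\eqref{flat}, $1-\mu(K)=\mu\{\ord b<\infty\}$. We may assume $K\ne\emptyset$.
Let $\Delta$ be the distance from $K$ on the torus, and let $\delta=n^{-1/2}$.
By mollifying indicator functions we obtain $\psi_n,\chi_n\in C^\infty(\Omega)$,
with values in $[0,1]$ and $C^l$ norms $O(\delta^{-l})$, such that
\[ \psi_n=0\text{ on }K,\quad\psi_n=1\text{ on }\{\Delta\ge\delta\},\qquad
\chi_n=0\text{ on }\{\Delta\le2\delta\},\quad
\chi_n=1\text{ on }\{\Delta\ge3\delta\}. \]
Every derivative of $b_k$ is $O(\Delta^L)$ for all $L$, so $(1-\chi_n)b_k$ is
$O(n^{-\infty})$ in every $C^l$ norm. Hence $\chi_nb_k$ is bounded in every
$C^l$ norm, and $X_n=\Op_n(\chi_nb)$ equals $\Op_n(b)+O(n^{-\infty})$.

Since $\psi_n=1$ near the support of $\chi_n$, the function
$(\chi_nb_k)\star_m\psi_n$ equals $\chi_nb_k$ for $m=0$ and vanishes for
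$m\ge1$. By Lemma~\ref{calculus}(2),
$X_n\Op_n(\psi_n)-X_n=O(n^{-k_0-L+(L+2d+1)/2})$ for every $L$. That is,
\begin{equation}\label{absorb}
X_n\Op_n(\psi_n)=X_n+O(n^{-\infty}).
\end{equation}
By Lemma~\ref{calculus}(4), $\|\Op_n(\psi_n)\|_F^2\le(1-\mu(K)+o(1))N$. Cutting
the SVD at the level $1-1/n$, we get $\Op_n(\psi_n)=R_n+E_n$ with
\[ \rank R_n\le(1-\mu(K)+o(1))N,\qquad\|E_n\|\le1-1/n. \]
Then $\|(I-E_n)^{-1}\|\le n$, and \eqref{absorb} yields
$X_n=X_nR_n(I-E_n)^{-1}+O(n^{-\infty})$.
\end{proof}

\subsection{Approximate inverses}
\begin{lemma}\label{param}
Let $b$ be an amplitude, $m\in\mathbb Z$, $\eps>0$, and $M\ge1$. There are an
amplitude $c$ and a function $\omega\in C^\infty(\Omega)$ such that
\[ \Op(c)=O(n^m),\qquad\mu\{\omega\ne\mathbf1_{\{\ord b\le m\}}\}\le\eps,\qquad
\Op(b)\Op(c)-\Op(\omega)\in\NN(\eps,M). \]
\end{lemma}
\begin{proof}
Choose compact sets $K_k\subseteq\{\ord b=k\}$, for $k_0\le k\le m$, and
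$K_*\subseteq\{\ord b>m\}$, whose union $K$ satisfies $\mu(K)\ge1-\eps$. By
\eqref{flat}, we can arrange that every $b_j$ with $j<k$ vanishes to infinite
order on $K_k$. Choose pairwise disjoint open neighborhoods $V_k$, $V_*$ of
these sets with $b_k\ne0$ on $V_k$. On $V_k$, define smooth functions
$c_{k,0},\ldots,c_{k,M-1}$ by the equations
\[ \sum_{\substack{j,l,p\ge0\\ j+l+p=t}}b_{k+j}\star_pc_{k,l}=
\begin{cases}1,&t=0,\\0,&1\le t<M.\end{cases} \]
The $t$th equation determines $c_{k,t}$ after division by $b_k$. Take
$\omega_k\in C_c^\infty(V_k)$ equal to $1$ near $K_k$, and set
\[ c=\sum_{k=k_0}^m\sum_{l=0}^{M-1}h^{l-k}\omega_kc_{k,l},\qquad
\omega=\sum_{k=k_0}^m\omega_k. \]
The first two assertions are clear. Let $w$ be the amplitude formed by the terms
of $\sum_{p\ge0}h^p\,b\star_pc$ of total degree less than $M$ in $h$. By
Lemma~\ref{calculus}(2), $\Op(b)\Op(c)=\Op(w)+O(n^{-M})$. On $K_k$ the terms
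containing $b_j$ with $j<k$ vanish, so $w=1=\omega$ there. On $K_*$ we have
$w=0=\omega$. Thus all coefficients of $w-\omega$ vanish on $K$, and
Lemma~\ref{vanish} completes the proof.
\end{proof}

\section{Smooth sequences}\label{sec:smooth}

\subsection{Definition of smooth sequences}
We strengthen the approximation in \textbf{GLT\,7} by asking for arbitrary
polynomial accuracy in norm.

\begin{definition}[smooth sequence]
A scalar sequence $X$ is \emph{smooth} if, for all $\eps>0$ and $M$, there is an
amplitude $b$ with $X-\Op(b)\in\NN(\eps,M)$. A block sequence is smooth if its
components are.
\end{definition}
Smooth sequences are tempered. The class is also \emph{closed}: if for all
$\eps>0$ and $M$ there is a smooth $Y$ with $X-Y\in\NN(\eps,M)$, then $X$ is
smooth. In particular, perturbations of rank $o(N)$ preserve smoothness.

\subsection{Fundamental examples of smooth sequences}
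\begin{proposition}\label{examples}
If $a$ is a smooth coefficient on some $U$, then $\{D_n(a)\}_n$ is smooth. If
$f\in L^1([-\pi,\pi]^d)$ is $C^\infty$ on an open set $V\subseteq(-\pi,\pi)^d$
of full measure, then $\{T_n(f)\}_n$ is smooth.
\end{proposition}
\begin{proof}
Take $\chi\in C_c^\infty(U\cap(0,1)^d)$ equal to $1$ on a finite union of boxes
of measure at least $1-\eps$. Then $D_n(a)-D_n(\chi a)$ has rank at most
$(\eps+o(1))N$. By Taylor's formula,
$D_n(\chi a)=\Op_n\bigl(\sum_{k<M}h^k\chi\,\partial_h^ka(\cdot,0)/k!\bigr)
+O(n^{-M})$. This proves the first claim.

For the second, take $\chi(\xx)\in C_c^\infty((0,1)^d)$ and
$\psi(\bt)\in C_c^\infty(V)$ with $\mu\{\chi\psi\ne1\}\le\eps$. There is
$\gamma>0$ such that $|\ii-\bl|\ge\gamma n$ whenever $\chi(\ii/n)\ne0$ and
$\bl\in\mathbb Z^d\setminus\{1,\ldots,n\}^d$. Smooth periodic functions have
rapidly decreasing Fourier coefficients, and those of $f$ are bounded.
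Comparing entries, we therefore find
\[ \Op_n(\chi g)=D_n(\chi)T_n(g)+O(n^{-\infty})\qquad(g=\psi\text{ or }\psi f) \]
and, because $(\psi f)_{\ii-\jj}=\sum_{\bl\in\mathbb Z^d}\psi_{\ii-\bl}f_{\bl-\jj}$,
\[ D_n(\chi)T_n(\psi)T_n(f)=D_n(\chi)T_n(\psi f)+O(n^{-\infty}). \]
Since $T_n(f)=O(N)$, it follows that
$T_n(f)-\Op_n(\chi\psi f)=\Op_n(1-\chi\psi)T_n(f)+O(n^{-\infty})$. By
Lemma~\ref{vanish}, this lies in $\NN(\eps,M)$ for every $M$.
\end{proof}

\subsection{The algebra of smooth sequences}
\begin{theorem}\label{algebra}
Linear combinations, products, adjoints, and multiples by integer powers of $n$
of smooth sequences are smooth. If $A$ is smooth, then $A^\dag$ is smooth if and
only if it is tempered.
\end{theorem}
\begin{proof}
\emph{Step 1: algebraic operations.} Sums and multiples are immediate, and
adjoints follow from Lemma~\ref{calculus}(3). Let $X,Y$ be smooth and scalar,
and fix $\eps>0$ and $M\ge0$. Choose $L\ge0$ with $X,Y\in\NN(\eps,-L)$, and then
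amplitudes $a,b$ with $X-\Op(a)$ and $Y-\Op(b)$ in $\NN(\eps,M+L)$. Then
$\Op(a)\in\NN(2\eps,-L)$, and
\[ XY-\Op(a)\Op(b)=(X-\Op(a))Y+\Op(a)(Y-\Op(b))\in\NN(5\eps,M). \]
Since $\Op(a)\Op(b)$ is smooth by Lemma~\ref{calculus}(2), so is $XY$.

\emph{Step 2: if $X$ is smooth and Hermitian with $X_n\ge I$, then $X^{-1}$ is
smooth.} First let $X$ be scalar, and let $X-\Op(b)\in\NN(\eps,M)$ with $M\ge1$.
Lemma~\ref{vanish}, applied to $\sum_{k\le0}h^kb_k$, gives
$X\in\NN(\eps+\mu\{\ord b\le0\},1)$. As $X_n\ge I$, this forces
$\mu\{\ord b\le0\}\ge1-\eps$. Take $c,\omega$ from Lemma~\ref{param} with $m=0$.
Then $\mu\{\omega\ne1\}\le2\eps$, so $\Op(\omega)-I\in\NN(2\eps,M)$ by
Lemma~\ref{vanish}. Since $\Op(c)=O(1)$, we get $X\Op(c)-I\in\NN(4\eps,M)$.
Multiplication by $X^{-1}=O(1)$ gives $\Op(c)-X^{-1}\in\NN(4\eps,M)$.

For block sequences we use induction on the number of blocks. The first diagonal
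component of $X$ is $\ge I$. Its Schur complement is also $\ge I$, because the
inverse of the Schur complement is a principal submatrix of $X^{-1}\le I$. The
block inversion formula and Step~1 now apply.

\emph{Step 3: pseudoinverses.} Smooth sequences are tempered. Conversely, let
$A^\dag$ be tempered, and fix $\eps$ and $M$. There is $L$ such that, for large
$n$, at most $\eps N$ singular values of $A_n$ lie in $(0,n^{-L})$. Put
$p=3L+M$. By Step~2, $Y=n^p(I+n^pA^*A)^{-1}A^*$ is smooth. For
$\sigma\ge n^{-L}$,
\begin{equation}\label{tik}
0\le\frac1\sigma-\frac\sigma{\sigma^2+n^{-p}}\le\frac{n^{-p}}{\sigma^3}\le n^{-M}.
\end{equation}
Hence $A^\dag-Y\in\NN(\eps,M)$, and $A^\dag$ is smooth.
\end{proof}

\subsection{Smooth sequences of norm $o(n)$}
Amplitudes contain only integer powers of $h$. The next proposition turns this
into a statement about singular values: a bound $o(n)$ on all of them improves
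to a bound $O(1)$ on almost all of them.

\begin{proposition}\label{integrality}
A smooth sequence $X$ with $\|X_n\|=o(n)$ is a GLT sequence.
\end{proposition}
\begin{proof}
By \textbf{GLT\,6}, we may assume that $X$ is scalar. Let
$X-\Op(b)\in\NN(\eps,1)$, and take $c,\omega$ from Lemma~\ref{param} with $m=-1$
and $M=1$. Then $X\Op(c)=o(1)$, so $\Op(\omega)\in\NN(2\eps,1)+o(1)$. By
\eqref{supp}, $\mu\{\omega\ne0\}\le2\eps$, and therefore
$\mu\{\ord b\le-1\}\le3\eps$. Lemma~\ref{vanish}, applied to
$\sum_{k<0}h^kb_k$, gives
\[ X-\Op(b_0)\in\NN(4\eps,1). \]
Let $\xi_l$ be the function $b_0$ obtained for $\eps=1/l$. By \eqref{supp},
$\mu\{\xi_l\ne\xi_{l'}\}\le4/l+4/l'$. So $\xi_l$ converges in measure, and
\textbf{GLT\,7} applies.
\end{proof}

\subsection{The layers of a smooth sequence}
We now prove the first main result.

\begin{theorem}\label{layers}
Let $A$ be a smooth $(r,s)$-block sequence. There are measurable functions
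$\kappa_k:\Omega\to\mathbb C^{r\times s}$, $k\in\mathbb Z$, such that the
following hold for every $k$.
\begin{enumerate}[leftmargin=*]
\item For every $\eps>0$ there is $C\ge1$ such that, for large $n$, at most
$\eps N$ singular values of $A_n$ lie in $(Cn^{-k},\,C^{-1}n^{-k+1})$.
\item $A^{[k]}\glt\kappa_k$. Moreover,
$n^kA(I+n^{2k-1}A^*A)^{-2}\glt\kappa_k$.
\item $(A^{[k]})^\dag\glt\kappa_k^\dag$ and
$N^{-1}\rank A_n^{[k]}\to\int\rank\kappa_k\dd\mu$.
\item For $l\ne k$ we have $\kappa_k^*\kappa_l=0$ and $\kappa_k\kappa_l^*=0$
a.e. In particular, $\sum_l\rank\kappa_l\le\min(r,s)$ a.e.
\item For every $F\in C_c(\mathbb R)$ that vanishes near $0$,
\[ \lim_{n\to\infty}\frac1N\sum_iF(n^k\sigma_i(A_n))
=\int_\Omega\sum_jF(\sigma_j(\kappa_k))\dd\mu. \]
If $A$ is Hermitian, then so is $\kappa_k$ a.e., and the same formula holds for
the eigenvalues.
\end{enumerate}
\end{theorem}
We call the $\kappa_k$ the \emph{layer symbols} of $A$.
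\begin{proof}
Put $P=(I+n^{2k-1}A^*A)^{-1}$, which is smooth by Theorem~\ref{algebra}. Write
$y=n^k\sigma$ for a rescaled singular value of $A_n$. The matrices $n^kA_nP_n$
and $n^kA_nP_n^2$ have the same singular vectors as $A_n$, with singular values
\[ \frac y{1+y^2/n}\qquad\text{and}\qquad\frac y{(1+y^2/n)^2}. \]
Both are at most $\sqrt n/2$. By Proposition~\ref{integrality}, $n^kAP$ and
$n^kAP^2$ are GLT sequences. Let $\kappa_k$ be the symbol of the second one.

1. If $C<y<n/C$, then $y/(1+y^2/n)=(1/y+y/n)^{-1}>C/2$. The claim follows
because $n^kAP$ is sparsely unbounded.

2. Apply item 1 to $k$ and $k+1$. There is $C$ such that, for large $n$ and with
at most $2\eps N$ exceptions,
\begin{equation}\label{three}
y\in[0,C/n]\cup[1/C,C]\cup[n/C,\infty).
\end{equation}
For large $n$, the corresponding singular value of $A_n^{[k]}$ is $0$, $y$, and
$0$ on these three intervals. It differs from $y/(1+y^2/n)^2$ by at most $C/n$,
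$2C^3/n$, and $C^3/n$, respectively. Thus $A^{[k]}-n^kAP^2\in\NN(2\eps,1)$ for
every $\eps>0$. This difference is therefore zero-distributed, and
$A^{[k]}\glt\kappa_k$.

3. Let $B=A^{[k]}$ and $\delta>0$. By \textbf{GLT\,4},
\[ B^{(\delta)}=(B^*B+\delta I)^{-1}B^*\glt
(\kappa_k^*\kappa_k+\delta I)^{-1}\kappa_k^*, \]
and these symbols tend pointwise to $\kappa_k^\dag$ as $\delta\to0$. By
\eqref{three}, all but $2\eps N$ of the nonzero singular values of $B_n$ are at
least $1/C$. As in \eqref{tik}, $B_n^\dag-B_n^{(\delta)}$ is the sum of a matrix
of rank at most $2\eps N$ and a matrix of norm at most $\delta C^3$. Taking
$\delta=\eps/C^3$ and $\eps\to0$ in \textbf{GLT\,7}, we get
$B^\dag\glt\kappa_k^\dag$. Then $B^\dag B\glt\kappa_k^\dag\kappa_k$. Both sides
are orthogonal projections, so \textbf{GLT\,1} gives the limit of the ranks.

4. The identities hold for the layers, and hence for their symbols by
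\textbf{GLT\,4} and \textbf{GLT\,0}.

5. For large $n$ we have
$\sum_iF(n^k\sigma_i(A_n))=\sum_iF(\sigma_i(A_n^{[k]}))$, and likewise for the
eigenvalues in the Hermitian case. Apply \textbf{GLT\,1}.
\end{proof}

\begin{corollary}\label{count}
Let $A$ be smooth with layer symbols $\kappa_k$.
\begin{enumerate}[leftmargin=*]
\item If $n^kt_n\to0$ and $n^{k+1}t_n\to\infty$, then
$N^{-1}\#\{i:\sigma_i(A_n)>t_n\}\to\int\sum_{l\le k}\rank\kappa_l\dd\mu$.
\item The sequence $n^kA$ is a GLT sequence if and only if $\kappa_l=0$ a.e.\
for all $l<k$. Its symbol is then $\kappa_k$.
\item The sequence $A^\dag$ is smooth if and only if
$N^{-1}\rank A_n\to\int\sum_l\rank\kappa_l\dd\mu$. Its $k$th layer symbol is
then $\kappa_{-k}^\dag$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By Theorem~\ref{layers}(1), we may take $t_n=n^{-k-1/2}$. The count is then
$\sum_{l\le k}\rank A_n^{[l]}$. Since $A$ is tempered, the terms with $l<-L$
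eventually contribute at most $\eps N$ if $L$ is large. Apply
Theorem~\ref{layers}(3) to the remaining terms and let $L\to\infty$.

2. By item 1, the condition on the $\kappa_l$ says that only $o(N)$ singular
values of $n^kA_n$ exceed $\sqrt n$. This is necessary for $n^kA$ to be a GLT
sequence. Conversely, it implies that $n^kA-A^{[k]}$ is zero-distributed.

3. The sequence $A^\dag$ is tempered if and only if
\[ \lim_{k\to\infty}\limsup_{n\to\infty}
N^{-1}\#\{i:0<\sigma_i(A_n)\le n^{-k-1/2}\}=0. \]
By item 1, this is the stated condition on the rank, so Theorem~\ref{algebra}
gives the equivalence. The matrices $(A_n^\dag)^{[k]}$ and $(A_n^{[-k]})^\dag$
differ only through singular values of $A_n$ equal to $n^{k\pm1/2}$. By
Theorem~\ref{layers}(1), there are $o(N)$ of these.
\end{proof}

\begin{remark}\label{sharp1}
No finite degree of smoothness of the data suffices for Theorem~\ref{layers}.
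Let $d=1$, and let $a\in C^m([0,1])$ be the $m$-fold integral of a Brownian
path. Up to $O(1)$ exceptions, the singular values of the $(m+1)$-fold
commutator of $D_n(a)$ with $T_n(\eu^{\iu\theta})$ are the moduli of the
differences of order $m+1$ of the samples $a(i/n)$. Multiplied by $n^{m+1/2}$,
these differences have a fixed nondegenerate Gaussian law, and they form an
$m$-dependent sequence. By a fourth moment bound and the Borel--Cantelli lemma,
almost surely a positive limiting proportion of the singular values lies in
$[n^{-m-1/2},2n^{-m-1/2}]$. This violates item~1.
\end{remark}

\subsection{Computation of the layer symbols}
The symbol $\kappa_k$ can be found by testing $A$ on approximate kernels.

\begin{proposition}\label{test}
Let $A$ be smooth, and let $G\glt g$ and $H\glt\eta$ have compatible sizes. If
$n^kAG$ and $n^kH^*A$ are sparsely unbounded, then
$n^kH^*AG\glt\eta^*\kappa_kg$.
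\end{proposition}
\begin{proof}
Write $A=A_<+n^{-k}A^{[k]}+A_>$, where $A_<=\sum_{l<k}n^{-l}A^{[l]}$. Both
$n^kA_>$ and $n^{-k}A_<^\dag$ have norm at most $n^{-1/2}$, and
$A_<=AA_<^\dag A$. Hence
\[ n^kH^*AG-H^*A^{[k]}G=(n^kH^*A)(n^{-k}A_<^\dag)(n^kAG)+H^*(n^kA_>)G \]
is zero-distributed.
\end{proof}

For banded matrices this gives the first hidden layer in closed form. Consider
\begin{equation}\label{banded}
A_n=\sum_{\jj}D_n(a^{(\jj)})\,T_n(\eu^{\iu\jj\cdot\bt}I_s)+R_n,\qquad
\rank R_n=O(n^{d-1}),
\end{equation}
where the sum is finite and the $a^{(\jj)}(\xx,h)$ are $r\times s$ matrices of
coefficients. The term $R_n$ accommodates boundary conditions. Put
\[ a_0=\sum_\jj a^{(\jj)}(\xx,0)\eu^{\iu\jj\cdot\bt},\qquad
a_1=\sum_\jj\partial_ha^{(\jj)}(\xx,0)\eu^{\iu\jj\cdot\bt}. \]

\begin{theorem}\label{first}
Let $A$ be as in \eqref{banded}, with smooth coefficients on $[0,1]^d$. Then
$\kappa_k=0$ for $k<0$, and $\kappa_0=a_0$. On every open set on which $a_0$ has
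constant rank, we have a.e.
\[ \kappa_1=(I-a_0a_0^\dag)\Bigl(a_1-\iu\sum_{j=1}^d
(\partial_{\theta_j}a_0)\,a_0^\dag\,(\partial_{x_j}a_0)\Bigr)(I-a_0^\dag a_0). \]
\end{theorem}
\begin{proof}
Since $A\glt a_0$, the first claim is Corollary~\ref{count}(2). Let $V$ be an
open subset of the interior of $\Omega$ on which $a_0$ has constant rank. The
projections $p=I-a_0^\dag a_0$ and $q=I-a_0a_0^\dag$ are smooth on $V$. Take a
real $\omega\in C_c^\infty(V)$, and put $G=\Op(\omega p)$ and
$H=\Op(\omega q)$.

Let $\chi\in C_c^\infty((0,1)^d)$ equal $1$ near the $\xx$-projection of the
support of $\omega$. The rows of $G_n$ and $H_n$ vanish outside this projection.
So, up to rank $O(n^{d-1})$, we may replace $A$ by
$\Op(\chi a_0+h\chi a_1)+O(n^{-2})$ in the products $AG$ and $H^*A$. As $a_0p=0$
and $qa_0=0$, Lemma~\ref{calculus} shows that $nH^*A$ is sparsely unbounded and
that
\[ nAG\glt\omega a_1p+\iu\sum_j(\partial_{\theta_j}a_0)\,\partial_{x_j}(\omega p). \]
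By Theorem~\ref{layers}(4), $\kappa_1=q\kappa_1p$. Proposition~\ref{test} now
gives
\[ \omega^2\kappa_1=\omega q\Bigl(\omega a_1p+
\iu\sum_j(\partial_{\theta_j}a_0)\,\partial_{x_j}(\omega p)\Bigr). \]
Differentiating $a_0p=0$ yields $q(\partial_{\theta_j}a_0)p=0$ and
$a_0\partial_{x_j}p=-(\partial_{x_j}a_0)p$. Hence the derivatives of $\omega$
drop out, and
\[ q(\partial_{\theta_j}a_0)\partial_{x_j}p
=q(\partial_{\theta_j}a_0)a_0^\dag a_0\,\partial_{x_j}p
=-q(\partial_{\theta_j}a_0)a_0^\dag(\partial_{x_j}a_0)p. \]
Since $\omega$ is arbitrary, the formula follows.
\end{proof}

\section{Rational sequences}\label{sec:rational}
Theorem~\ref{layers} does not distinguish a zero singular value from one that is
smaller than every power of $n$, whereas the rank and the pseudoinverse do. We
now show that, for banded analytic data, singular values of the second kind are
negligible in number.

\subsection{Definition of rational sequences}
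\begin{definition}[local and rational sequences]
Let $U\subseteq[0,1]^d$ be relatively open and of full measure. A sequence is
\emph{local on $U$} if it has the form \eqref{banded} with analytic coefficients
on $U$. A sequence is \emph{rational on $U$} if it is obtained from local
sequences on $U$ by finitely many of the following operations: sum, product,
adjoint, pseudoinverse, extraction of a component, and assembly of components
into a block sequence.
\end{definition}
No condition is imposed on the matrices that are pseudoinverted. The sequence
$n^{-1}I$ is local, so $n^kI$ is rational for every $k\in\mathbb Z$.

\subsection{A skew field of matrix-sequences}
Fix a box $Q\subseteq U$. Let $\mathcal C$ be the integral domain of germs along
$Q\times\{0\}$ of complex-valued analytic functions of $(\xx,h)$. Let $\RR$ be
the ring of finite formal sums $\sum_{\jj\in\mathbb Z^d}c_\jj S^\jj$, with
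$c_\jj\in\mathcal C$ and
\[ S^\jj S^\bl=S^{\jj+\bl},\qquad S^\jj c(\xx,h)=c(\xx-h\jj,h)S^\jj. \]
The element $h$ is central. By analyticity, every nonzero $p\in\RR$ can be
written as $p=h^{\nu(p)}\sum_\jj c'_\jj S^\jj$ with an integer $\nu(p)\ge0$ and
\[ \ell(p)=\sum_\jj c'_\jj(\xx,0)\eu^{\iu\jj\cdot\bt}\not\equiv0. \]
Thus $\ell(p)\ne0$ a.e.\ on $Q\times[-\pi,\pi]^d$. The substitution $h=0$,
$S^\jj=\eu^{\iu\jj\cdot\bt}$ is a ring homomorphism. Hence $\RR$ has no zero
divisors.

\begin{lemma}\label{ore}
For $p,q\in\RR$ with $q\ne0$, there are $p',q'\in\RR$ with $q'\ne0$ and
$q'p=p'q$.
\end{lemma}
\begin{proof}
This is Tamari's argument \cite{Tamari}. Suppose that $p,q$ involve only
exponents in $[-w,w]^d$, and seek $p',q'$ with exponents in $[-L,L]^d$. The
identity is a system of $(2L+2w+1)^d$ homogeneous linear equations over
$\mathcal C$ in $2(2L+1)^d$ unknowns. For large $L$ it has a nonzero solution.
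If $q'$ were zero, then $p'q=0$ would force $p'=0$.
\end{proof}

By Ore's theorem \cite[Section~10]{Lam}, a domain with this property has a skew
field of fractions $q^{-1}p$. Finitely many fractions have a common denominator,
and every unital homomorphism from the domain that sends nonzero elements to
invertible ones extends to the skew field.

Let $\mathcal S$ be the $*$-ring of scalar sequences modulo the ideal of
sequences of rank $O(n^{d-1})$. Let $e\in\mathcal S$ be the class of the
projections $\Pi_n=D_n(\mathbf1_Q)$. We use the same symbols for their
componentwise action on block sequences. Define $\Phi:\RR\to e\mathcal Se$ by
\[ \Phi\Bigl(\sum_\jj c_\jj S^\jj\Bigr)=\text{class of }
\Bigl\{\sum_\jj D_n(\mathbf1_Qc_\jj)T_n(\eu^{\iu\jj\cdot\bt})\Bigr\}_n. \]
Only $O(n^{d-1})$ grid points lie within distance $O(1/n)$ of $\partial Q$.
Therefore $e$ commutes with the classes of local sequences, $\Phi$ is a ring
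homomorphism with $\Phi(1)=e$, and $\Phi(\RR)$ is closed under adjoints.

\begin{lemma}\label{invertible}
If $q\in\RR$ is nonzero, then $\Phi(q)$ is invertible in $e\mathcal Se$.
\end{lemma}
\begin{proof}
We first show that, for nonzero $c\in\mathcal C$, the function $c(\cdot,1/n)$
vanishes at only $O(n^{d-1})$ grid points of $Q$. Dividing by a power of $h$, we
may assume $c(\cdot,0)\not\equiv0$. Let $\xx_0\in Q$. Some homogeneous term of
the Taylor series of $c(\cdot,0)$ at $\xx_0$ is nonzero, so
$\partial_\ww^mc(\xx_0,0)\ne0$ for some $m\ge0$ and some direction
$\ww\in\mathbb Z^d\setminus\{0\}$. The real or the imaginary part of
$\partial_\ww^mc(\cdot,h)$ then has no zeros in a ball around $\xx_0$, for all
small $h$. By Rolle's theorem, $c(\cdot,h)$ has at most $m$ zeros in this ball
on each line parallel to $\ww$. The grid is covered by $O(n^{d-1})$ such lines,
and $Q$ is covered by finitely many such balls. This proves the claim.

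Now let $q=\sum c_\jj S^\jj$, and let $\jj_0$ be the lexicographically largest
index with $c_{\jj_0}\ne0$. Restrict the matrix defining $\Phi(q)$ to the rows
and columns in $\Lambda_n=\{\ii:\ii/n\in Q\}$. For all but $O(n^{d-1})$ indices
$\ii\in\Lambda_n$, the first nonzero entry of row $\ii$ is in column
$\ii-\jj_0$. These rows are linearly independent. The restricted square matrix
thus has corank $O(n^{d-1})$, and its pseudoinverse is a two-sided inverse
modulo rank $O(n^{d-1})$.
\end{proof}

It follows that
\[ \DD=\{\Phi(q)^{-1}\Phi(p):p,q\in\RR,\ q\ne0\} \]
is a skew field with identity $e$. It is the smallest skew subfield of
$e\mathcal Se$ containing $\Phi(\RR)$, and so it is closed under adjoints.

\begin{lemma}\label{elements}
Every scalar sequence $X$ with class in $\DD$ is smooth. If its class is
$\Phi(q)^{-1}\Phi(p)$ with $p\ne0$, then
\begin{equation}\label{leading}
n^{\nu(p)-\nu(q)}X\glt\mathbf1_Q\,\ell(p)/\ell(q).
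\end{equation}
If $X$ is itself a GLT sequence, then its symbol is a.e.\ a quotient of analytic
functions on $Q\times[-\pi,\pi]^d$, and $\nu(p)\ge\nu(q)$ in the case $p\ne0$.
\end{lemma}
\begin{proof}
The case $p=0$ is trivial. Let $Y$ represent $n^{\nu(q)}\Phi(q)+1-e$, and let
$Z$ represent $n^{\nu(p)}\Phi(p)$. Both are smooth by
Proposition~\ref{examples} and Theorem~\ref{algebra}, and
\[ Y\glt\mathbf1_Q\ell(q)+1-\mathbf1_Q,\qquad Z\glt\mathbf1_Q\ell(p). \]
The first symbol is nonzero a.e. By \textbf{GLT\,4}, $Y^\dag$ is a GLT sequence.
It is therefore tempered, and hence smooth. The class of $Y$ is invertible and
$YY^\dag Y=Y$, so $Y^\dag$ represents its inverse. Thus $n^{\nu(p)-\nu(q)}X$ and
$Y^\dag Z$ have the same class. This proves smoothness and \eqref{leading}.

Let $X$ be a GLT sequence. If $\nu(p)<\nu(q)$, the left-hand side of
\eqref{leading} would be zero-distributed, which it is not. So the symbol of $X$
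is $\mathbf1_Q\ell(p)/\ell(q)$ if $\nu(p)=\nu(q)$, and it is $0$ if
$\nu(p)>\nu(q)$.
\end{proof}

\begin{lemma}\label{inD}
If $A$ is rational on $U$, then its class commutes with $e$, and the classes of
the components of $\Pi A$ belong to $\DD$.
\end{lemma}
\begin{proof}
The claim holds for local sequences, and it is clearly preserved by all the
operations except pseudoinversion. Consider the Penrose equations
\[ XYX=X,\quad YXY=Y,\quad(XY)^*=XY,\quad(YX)^*=YX. \]
For a matrix $X$ over any $*$-ring they have at most one solution $Y$.
Consequently, the class of $A^\dag$ depends only on the class of $A$. If the
claim holds for $A$, we may therefore replace $A$ by
$\Pi A\Pi+(I-\Pi)A(I-\Pi)$. Then $A^\dag$ commutes with $\Pi$, and the class of
$\Pi A^\dag$ solves the Penrose equations for the class $X$ of $\Pi A$.

It remains to find a solution with entries in $\DD$. This is trivial if $X=0$.
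Otherwise take a full rank factorization $X=FG$ over $\DD$. If $F^*Fy=0$ for a
column $y$ over $\DD$, then $(Fy)^*(Fy)=0$. Since $\rank(Z^*Z)=\rank Z$ for
complex matrices, this implies $Fy=0$, and so $y=0$. Hence $F^*F$ is invertible
over $\DD$, and similarly so is $GG^*$. The matrix
$G^*(GG^*)^{-1}(F^*F)^{-1}F^*$ is the required solution.
\end{proof}

\subsection{Rank and pseudoinverse of a rational sequence}
We can now prove the second main result.

\begin{theorem}\label{rational}
Let $A$ be rational on $U$.
\begin{enumerate}[leftmargin=*]
\item Both $A$ and $A^\dag$ are smooth. If $\kappa_k$ are the layer symbols of
$A$, then those of $A^\dag$ are $\kappa_{-k}^\dag$, and
\[ \lim_{n\to\infty}\frac{\rank A_n}N=\int_\Omega\sum_k\rank\kappa_k\dd\mu. \]
If $A$ is Hermitian, the same formula holds with the rank replaced on both sides
by the number of negative eigenvalues.
\item For every connected component $U'$ of $U$, the rank of $\kappa_k$ is a.e.\
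constant on $U'\times[-\pi,\pi]^d$.
\item Let $U=[0,1]^d$. Then the scalar rational sequences form a skew field
modulo rank $O(n^{d-1})$. If $\rho_k$ is the a.e.\ rank of $\kappa_k$ and
$\rho=\sum_k\rho_k$, then
\[ \rank A_n=\rho\,n^d+O(n^{d-1}). \]
If $\rho>0$, and $k_-$ and $k_+$ are the smallest and the largest $k$ with
$\rho_k>0$, then
\[ n^{k_-}A\glt\kappa_{k_-},\qquad n^{-k_+}A^\dag\glt\kappa_{k_+}^\dag. \]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Choose finitely many disjoint boxes $Q_j\subseteq U$ of total measure at
least $1-\eps$. By Lemmas~\ref{elements} and~\ref{inD}, each sequence
$\{D_n(\mathbf1_{Q_j}I_r)A_n\}_n$ is smooth. Their sum differs from $A$ by rank
at most $r(\eps+o(1))N$. So $A$ is smooth. Since $A^\dag$ is rational, it is
smooth too, and Corollary~\ref{count}(3) applies.

Let $A$ be Hermitian, and let $i_\pm$ count positive and negative eigenvalues.
We have $i_\pm(A_n)=\sum_ki_\pm(A_n^{[k]})$. Applying \textbf{GLT\,1} to each
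layer, with test functions increasing to the indicator of an open half-line, we
get
\[ \liminf_{n\to\infty}N^{-1}i_\pm(A_n)\ge\int\sum_ki_\pm(\kappa_k)\dd\mu. \]
The two lower bounds add up to the limit of $N^{-1}\rank A_n$. Hence both limits
exist and equal these bounds.

2. By Theorem~\ref{layers}(2), $\kappa_k$ is the symbol of a rational GLT
sequence. By Lemmas~\ref{elements} and~\ref{inD}, its entries are quotients of
analytic functions on $Q\times[-\pi,\pi]^d$, for every box $Q\subseteq U$. There
each minor is either zero a.e.\ or nonzero a.e. The a.e.\ rank is thus locally
constant on $U$.

3. Take $Q=[0,1]^d$, so that $e=1$. The classes of scalar rational sequences lie
in $\DD$ by Lemma~\ref{inD}, and every element of $\DD$ is such a class.
Gaussian elimination over $\DD$ writes the class of $A$ as
$F\left[\begin{smallmatrix}I_m&0\\0&0\end{smallmatrix}\right]G$ with $F,G$
invertible. Representatives of $F$ and $G$ have corank $O(n^{d-1})$. Hence
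$\rank A_n=mN+O(n^{d-1})$, and $m=\rho$ by item~1. The last two relations follow
from Corollary~\ref{count}(2), applied to $A$ and to $A^\dag$.
\end{proof}

\begin{remark}\label{sharp2}
Neither analyticity nor bandedness can be dropped. Let $d=1$, and let $a$ be a
smooth $1$-periodic function whose zero set in $[0,1]$ is a compact set of
irrational numbers of measure $1/2$. Then $D_n(a)$ is invertible. By
Lemma~\ref{vanish}, for each $M$ at least $n/2-o(n)$ of its singular values are
$O(n^{-M})$. So $\{D_n(a)^\dag\}_n$ is not tempered, and no power of $n$ turns
it into a GLT sequence. The same holds for the positive definite matrices
$T_n(\mathbf1_{[0,\pi]})$, by the proof of Proposition~\ref{examples} and
Lemma~\ref{vanish}.
\end{remark}

\subsection{Pseudoinverses and discrete potentials}
Discrete potentials, such as a discrete gradient annihilated by a discrete curl,
are the established way of avoiding spurious modes \cite{AFW,Boffi}. The next
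theorem shows that, for local sequences on the cube, they are the only way to
avoid a positive proportion of such modes. It also identifies the exact
replacement for the full rank hypothesis in \textbf{GLT\,4}.

\begin{theorem}\label{dichotomy}
Let $A$ be an $(r,s)$-block sequence that is local on $[0,1]^d$. Let $\kappa$ be
its symbol and $\rho_0$ the a.e.\ rank of $\kappa$. The following are
equivalent.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $A^\dag\glt\kappa^\dag$.
\item $\rank A_n=\rho_0N+O(n^{d-1})$.
\item For every $C>0$, only $o(N)$ singular values of $A_n$ lie in $(0,C/n]$.
\item Either $\rho_0=s$, or there is an $(s,s-\rho_0)$-block sequence $G$, local
on $[0,1]^d$, whose symbol has full rank a.e.\ and which satisfies
$\rank(A_nG_n)=O(n^{d-1})$.
\end{enumerate}
If these conditions fail, then $A^\dag$ is not a GLT sequence. Moreover, for
every $\eps>0$ there is then a $C$ such that, for large $n$, at least
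$(1-\eps)N$ singular values of $A_n$ lie in $(0,C/n]$.
\end{theorem}
\begin{proof}
We have $\kappa_k=0$ for $k<0$ and $\kappa_0=\kappa$. By Theorem~\ref{rational},
(b) says that $\kappa_k=0$ for all $k\ge1$. By Corollary~\ref{count}(2), this
holds exactly when $A^\dag$ is a GLT sequence, and the symbol is then
$\kappa^\dag$. So (a) and (b) are equivalent.

By Corollary~\ref{count}(1), $(\rho-\rho_0)N+o(N)$ singular values lie in
$(0,n^{-1/2}]$. By Theorem~\ref{layers}(1), all but $\eps N/2$ of them are at
most $C/n$ if $C$ is large. Since $\rho-\rho_0$ is an integer, this proves that
(b) and (c) are equivalent, and it also proves the last assertion.

If $\rho_0=s$, then both (b) and (d) hold. Let $m=s-\rho_0>0$ and $Q=[0,1]^d$.

(d)$\implies$(b). By Theorem~\ref{rational}, $\rank G_n=mN+O(n^{d-1})$.
Sylvester's rank inequality gives $\rank A_n\le\rho_0N+O(n^{d-1})$, so
$\rho=\rho_0$.

(a)$\implies$(d). The rational sequence $I-A^\dag A$ has symbol
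$I-\kappa^\dag\kappa$, of rank $m$ a.e. By Lemma~\ref{elements}, some
$m\times m$ minor of this symbol is nonzero a.e. The corresponding $m$ block
columns form a rational GLT sequence $G'$ with $AG'=0$, whose symbol $g'$ has
full rank a.e. Take a common denominator for the adjoints of the components of
$G'$, and take adjoints again. This gives $q\ne0$ such that $G'\Phi(q)$ has its
components in $\Phi(\RR)$. Let $G$ represent $n^{\nu(q)}G'\Phi(q)$. Then
$G\glt g'\ell(q)$, which has full rank a.e., and $AG$ has class zero. Each
nonzero component of the class of $G$ has the form $n^{\nu(q)}\Phi(p)$, where
$\nu(p)\ge\nu(q)$ by Lemma~\ref{elements}. So it belongs to $\Phi(\RR)$, and $G$
is local.
\end{proof}

\section{Summary of the theory of layers}\label{sec:summary}
The following rules supplement the GLT properties of \cite{rect} on the grid
$\{1,\ldots,n\}^d$.
\begin{enumerate}[leftmargin=32pt]
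\item[\textbf{L\,1.}] The following sequences are smooth: Toeplitz sequences
whose $L^1$ generating function is $C^\infty$ on an open set of full measure,
diagonal sampling sequences of smooth coefficients, and sequences of rank
$o(N)$.
\item[\textbf{L\,2.}] Smoothness is preserved by sums, products, adjoints, block
operations, integer powers of $n$, and tempered pseudoinverses.
\item[\textbf{L\,3.}] If $A$ is smooth, then $A^{[k]}\glt\kappa_k$ and
$(A^{[k]})^\dag\glt\kappa_k^\dag$ for all $k$. The symbols are mutually
orthogonal, and scales between $n^{-k}$ and $n^{-k+1}$ carry no mass.
\item[\textbf{L\,4.}] Rational sequences are smooth, and they are closed under
unrestricted pseudoinversion. Their layer symbols give the limiting rank and, in
the Hermitian case, the limiting inertia.
\item[\textbf{L\,5.}] If $A$ is rational on $[0,1]^d$, then only finitely many
$\kappa_k$ are nonzero, each has constant rank a.e., and
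$\rank A_n=(\sum_k\rank\kappa_k)N+O(n^{d-1})$.
\item[\textbf{L\,6.}] If $A$ is local on $[0,1]^d$, then
$A^\dag\glt\kappa_0^\dag$ if and only if the kernel of $\kappa_0$ comes from a
local potential, in the sense of Theorem~\ref{dichotomy}(d).
\end{enumerate}

\section{Application to discretizations of systems of differential equations}
\label{sec:appl}

\subsection{Galerkin matrices and Schur complements}
Consider tensor-product B-splines of fixed degrees and smoothness on the uniform
mesh of $[0,1]^d$, as in \cite[Section~6]{rect} for $d=1$. All but $O(n^{d-1})$
basis functions have the form $\beta(n\xx-\ii)$, where $\beta$ runs through a
finite set of compactly supported reference functions. After pull-back by a
geometry map, the bilinear forms are sums of terms
$\int c\,\partial^\alpha u\,\partial^{\alpha'}v$. Such a term contributes the
entries
\[ n^{|\alpha|+|\alpha'|-d}\int c\Bigl(\frac\ii n+\frac\yy n\Bigr)\,
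\partial^\alpha\beta(\yy)\,\partial^{\alpha'}\tilde\beta(\yy+\ii-\jj)\dd\yy. \]
Assume that the functions $c$ are integrable and extend analytically to a
neighborhood of $U$. Then the integral is an analytic coefficient on $U$,
evaluated at $(\ii/n,1/n)$. So the Galerkin matrices become rational on $U$
after $O(n^{d-1})$ rows and columns are added or removed. Such changes alter
sums, products, and pseudoinverses only by rank $O(n^{d-1})$; for pseudoinverses
this is the uniqueness argument in Lemma~\ref{inD}.

Let $K_n$, $B_n$, and $M_n$ be the Hermitian stiffness matrix, the coupling
block, and the positive definite multiplier mass matrix of a mixed method. Put
$S_n=B_n^*K_n^\dag B_n$. Without any stability or invertibility assumption on
$K_n$ and $B_n$, we obtain the following.
\begin{itemize}[leftmargin=*]
\item Theorems~\ref{layers} and~\ref{rational} apply to the saddle point matrix,
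with no normalization of its blocks, and to $S_n$.
\item For all $t\in\mathbb R$ and $k\in\mathbb Z$, the proportion of eigenvalues
of the inf-sup problem $S_nu=\lambda M_nu$ that are less than $tn^{-k}$ has a
limit. Indeed, by Sylvester's law of inertia, their number is the number of
negative eigenvalues of $S_n-tn^{-k}M_n$.
\item If $U=[0,1]^d$, the number of spurious multiplier modes is
$\dim\ker B_n=mn^d+O(n^{d-1})$ for an integer $m\ge0$.
\end{itemize}
The argument in the second item applies equally to any Hermitian rational
sequence with a positive definite rational preconditioner, even if both symbols
are singular.

\subsection{The curl in terrain-following coordinates}
Let $\varphi(x_1,x_2)$ be real-valued and analytic near $[0,1]^2$. Map $[0,1]^3$
to the physical domain by $\yy=(x_1,x_2,x_3+\varphi)$. Then
$\partial_{y_j}=\partial_{x_j}-(\partial_j\varphi)\partial_{x_3}$ for $j=1,2$,
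and $\partial_{y_3}=\partial_{x_3}$. Replace $\partial_{x_j}$ by the centered
difference $-\iu nT_n(\sin\theta_j)$. The discrete curl is then $nA_n$, where
\[ A_n=-\iu\begin{bmatrix}0&-V_3&V_2\\V_3&0&-V_1\\-V_2&V_1&0\end{bmatrix},\qquad
\begin{aligned}
V_j&=T_n(\sin\theta_j)-D_n(\partial_j\varphi)T_n(\sin\theta_3),\quad j=1,2,\\
V_3&=T_n(\sin\theta_3).
\end{aligned} \]
Since $\varphi$ does not depend on $x_3$, the matrices $V_j$ and $A_n$ are
Hermitian. Let
\[ v=(\sin\theta_1-\partial_1\varphi\sin\theta_3,\
\sin\theta_2-\partial_2\varphi\sin\theta_3,\ \sin\theta_3)^T, \]
and write $[v]$ for the matrix of $u\mapsto v\times u$. The symbol of $A$ is
$a_0=-\iu[v]$, which has rank two a.e.\ for every $\varphi$.

\begin{theorem}\label{curl}
If $\partial_1\partial_2\varphi\equiv0$, then $\dim\ker A_n=n^3+O(n^2)$ and
$A^\dag\glt a_0^\dag$. Otherwise $\dim\ker A_n=O(n^2)$ and, for every
$F\in C_c(\mathbb R)$,
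\[ \lim_{n\to\infty}\frac1{n^3}\sum_{i=1}^{3n^3}F(\lambda_i(nA_n))
=\int_\Omega F(\lambda)\dd\mu,\qquad
\lambda=\partial_1\partial_2\varphi\,
\frac{(\cos\theta_2-\cos\theta_1)\sin^2\theta_3}{|v|^2}. \]
In this second case, $n^{-1}A^\dag\glt\lambda^{-1}vv^T/|v|^2$.
\end{theorem}
\begin{proof}
If $\partial_1\partial_2\varphi\equiv0$, then $\partial_j\varphi$ depends only
on $x_j$, and the $V_j$ commute. Hence $A_n$ annihilates the block column with
components $V_1,V_2,V_3$, and Theorem~\ref{dichotomy} applies.

In general we use Theorem~\ref{first} on $\{v\ne0\}$. Here $a_1=0$,
$a_0^\dag=a_0/|v|^2$, and both kernel projections equal $p=vv^T/|v|^2$. For
$u,w\in\mathbb R^3$,
\[ v^T[u][v][w]v=v\cdot\bigl(u\times(|v|^2w-(v\cdot w)v)\bigr)
=|v|^2\,v\cdot(u\times w). \]
Therefore
\[ \kappa_1=\frac1{|v|^2}\sum_{j=1}^3
v\cdot(\partial_{\theta_j}v\times\partial_{x_j}v)\;p. \]
The term $j=3$ vanishes. The cross products for $j=1$ and $j=2$ are
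\[ (0,0,-\partial_1\partial_2\varphi\cos\theta_1\sin\theta_3)^T
\quad\text{and}\quad
(0,0,\partial_1\partial_2\varphi\cos\theta_2\sin\theta_3)^T. \]
So $\kappa_1=\lambda p$.

If $\partial_1\partial_2\varphi\not\equiv0$, then $\lambda\ne0$ a.e. Thus
$\rho_0=2$ and $\rho_1=1$, and all other layer symbols vanish by
Theorem~\ref{layers}(4). Theorem~\ref{rational}(3) gives the dimension of the
kernel and the symbol of $n^{-1}A^\dag$. By Corollary~\ref{count}(1), only
$o(N)$ eigenvalues of $nA_n$ have modulus at most $n^{-1/2}$. By
Theorem~\ref{layers}(3), $A_n^{[1]}$ has $2N+o(N)$ zero eigenvalues. Hence
\[ \sum_iF(\lambda_i(nA_n))=\sum_iF(\lambda_i(A_n^{[1]}))-2NF(0)+o(N). \]
The eigenvalues of $\kappa_1$ are $\lambda,0,0$, so \textbf{GLT\,1} for
$A^{[1]}$ gives the stated limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFW}
{\sc D. N. Arnold, R. S. Falk, and R. Winther},
{\em Finite element exterior calculus, homological techniques, and applications},
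Acta Numer., 15 (2006), pp.~1--155.

\bibitem{rect}
{\sc G. Barbarino, C. Garoni, M. Mazza, and S. Serra-Capizzano},
{\em Rectangular GLT sequences}, arXiv:2202.00312, 2022.

\bibitem{bgd}
{\sc G. Barbarino, C. Garoni, and S. Serra-Capizzano},
{\em Block generalized locally Toeplitz sequences: theory and applications in
the multidimensional case},
Electron. Trans. Numer. Anal., 53 (2020), pp.~113--216.

\bibitem{Boffi}
{\sc D. Boffi},
{\em Finite element approximation of eigenvalue problems},
Acta Numer., 19 (2010), pp.~1--120.

\bibitem{mom1}
{\sc M. Bolten, S.-E. Ekstr\"om, I. Furci, and S. Serra-Capizzano},
{\em Toeplitz momentary symbols: definition, results, and limitations in the
spectral analysis of structured matrices}, arXiv:2010.06199, 2020.

\bibitem{mom2}
{\sc M. Bolten, S.-E. Ekstr\"om, I. Furci, and S. Serra-Capizzano},
{\em A note on the spectral analysis of matrix sequences via GLT momentary
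symbols: from all-at-once solution of parabolic problems to distributed
fractional order matrices}, arXiv:2202.05555, 2022.

\bibitem{Elek}
{\sc G. Elek},
{\em Connes embeddings and von Neumann regular closures of amenable group
algebras}, Trans. Amer. Math. Soc., 365 (2013), pp.~3019--3039.

\bibitem{GRS}
{\sc C. Garoni, A. Rifqui, and S. Serra-Capizzano},
{\em Analysis of block Jacobi/Gauss--Seidel and additive/multiplicative Schwarz
preconditioning through the theory of GLT sequences, with applications to domain
decomposition discretizations}, arXiv:2608.15183, 2026.

\bibitem{books}
{\sc C. Garoni and S. Serra-Capizzano},
{\em Generalized Locally Toeplitz Sequences: Theory and Applications},
Vols.~I and~II, Springer, Cham, 2017 and 2018.

\bibitem{Lam}
{\sc T. Y. Lam},
{\em Lectures on Modules and Rings}, Springer, New York, 1999.

\bibitem{Linnell}
{\sc P. A. Linnell},
{\em Division rings and group von Neumann algebras},
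Forum Math., 5 (1993), pp.~561--576.

\bibitem{MMRSS}
{\sc M. Mazza, C. Manni, A. Ratnani, S. Serra-Capizzano, and H. Speleers},
{\em Isogeometric analysis for 2D and 3D curl-div problems: spectral symbols and
fast iterative solvers}, arXiv:1805.10058, 2018.

\bibitem{SK}
{\sc M. Sato and M. Kashiwara},
{\em The determinant of matrices of pseudo-differential operators},
Proc. Japan Acad., 51 (1975), pp.~17--19.

\bibitem{Tamari}
{\sc D. Tamari},
{\em A refined classification of semi-groups leading to generalized polynomial
rings with a generalized degree concept},
in Proceedings of the International Congress of Mathematicians, Amsterdam, 1954.

\bibitem{UB}
{\sc K. Usevich and S. Barthelm\'e},
{\em Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric
matrices}, arXiv:2407.17047, 2024.

\bibitem{Zworski}
{\sc M. Zworski},
{\em Semiclassical Analysis}, American Mathematical Society, Providence, 2012.

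\end{thebibliography}
\end{document}
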